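\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmean}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UV}{VaR_{\alpha}^{\mathbf{u}}}
\newcommand{\LV}{\underline{VaR}_{\alpha}^{\mathbf{u}}}
\newcommand{\pu}{\preceq_{\mathbf{u}}}

\title{\textbf{Tail Subadditivity of the Directional Multivariate Value at Risk:
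a Counterexample and a Short Proof of a Corrected Statement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directional multivariate value at risk (\textit{VaR}) of Torres, Lillo and
Laniado summarizes a vector of losses by the vertex of an oriented orthant. Its
main stated property is tail subadditivity, in the direction of the mean, for
two vectors with equal means that are jointly regularly varying with index
$\beta>1$ and non-degenerate tails. We show that this statement is false in
every dimension $n\geq 2$, and we give a short proof of a corrected one. Under
joint regular variation with $\beta>1$, for any direction and any means, the
inequality holds to first order once the \textit{VaR} of one summand is replaced
by its directional lower \textit{VaR}. This replacement is optimal to first
order and has no effect when $n=1$. The lower \textit{VaR} is itself subadditive
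to first order, and so is the original measure under an additional condition on
the tail measure. Under an explicit non-degeneracy condition, each inequality
holds with no error term at all sufficiently small levels. The proof writes the
risk measure as a univariate quantile and integrates one pointwise inequality.
\end{abstract}

\section{Introduction}

Value at risk (\textit{VaR}) measures a loss by one of its quantiles. It is not
subadditive in general \cite{artzner}, so merging two positions may raise the
capital they require. For heavy-tailed losses with finite mean this defect fades
in the tail. Dan\'{\i}elsson et al.\ \cite{danielsson} established tail
subadditivity for two jointly regularly varying, non-degenerate scalar risks
with index greater than one. Related asymptotic results appear in
\cite{elw,mainik}, and \cite{chen} treats heterogeneous tails.

For vectors of losses, \cite{ep} defined \textit{VaR} through level sets of the
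distribution and survival functions, and \cite{cousin} averaged over such sets
to obtain a single point. Torres, Lillo and Laniado \cite{tll} let the analyst
choose a direction $\bu$. Their measure $\UV(\bX)$ is the point at which a
directional level set meets the line through $\E[\bX]$ parallel to $\bu$.
Their main result, Property 3.9, asserts the following. If $\bX$ and $\bY$ have
the same mean $\bmean$, and $(\bX,\bY)$ is regularly varying with index
$\beta>1$ and non-degenerate tails, then for $\bu=\bmean/\|\bmean\|$ and small
$\alpha$,
\begin{equation}\label{claim}
\UV(\bX+\bY)\pu \UV(\bX)+\UV(\bY).
\end{equation}
All our references to \cite{tll} concern the arXiv text of February 2015; we
have not compared it with the journal text.

Our purpose was to find a simpler proof of this assertion. \emph{It cannot be
proved at its stated strength, because it is false.} For every $n\geq2$ and
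$\beta>1$ we give vectors that meet its hypotheses and violate (\ref{claim}) at
every level $\alpha$, by a factor as large as we please. The reason is that
$\UV$ is a quantile of the \emph{minimum} of the centered and rotated
components, and a minimum is superadditive. We know of no earlier report of this
failure.

The same observation gives a short proof of a corrected statement, under joint
regular variation with $\beta>1$ and with no restriction on the means or the
direction. To first order as $\alpha\to0$, (\ref{claim}) becomes true when
$\UV(\bY)$ is replaced by the lower \textit{VaR} of \cite{tll}, which is a
quantile of the \emph{maximum}. No replacement that is smaller to first order
works for every $\bX$. We also recover (\ref{claim}) itself, for small $\alpha$,
for non-degenerate non-negative scalar losses and for independent vectors whose
orthant tails are not negligible.

Several ingredients are not ours. Combining quantile asymptotics with a triangle
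inequality is the strategy of \cite{danielsson}, which \cite{tll} follows.
Writing an orthant probability as the tail of a minimum is a standard device in
extreme value theory (e.g.\ \cite{ledford}), and Lemma \ref{lem:limit} is
standard as well (see \cite{jessen,resnick}). The triangle inequality of Lemma
\ref{lem:triangle} is usually obtained from polar coordinates, the spectral
measure and Minkowski's inequality. We avoid all three by adapting the stop-loss
proof that expected shortfall is subadditive \cite{ru,ew}. No result of
\cite{tll} is used.

Section 2 fixes the notation. Section 3 contains the scalar representation, the
counterexample and the corrected theorem. Section 4 compares the two directional
measures and shows that the correction is optimal. Section 5 concludes, and the
proofs are collected in the Appendix.

\section{Preliminaries}

Let $\one=(1,\dots,1)'$ and $\be=\one/\sqrt n$. Fix a unit vector $\bu\in\R^n$
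and an orthogonal matrix $R_{\bu}$ with $R_{\bu}\bu=\be$. As in \cite{tll}, we
take $R_{\be}=I$ and $R_{-\bu}=-R_{\bu}$, and $\bx\pu\by$ means that
$R_{\bu}\bx\leq R_{\bu}\by$ componentwise. In particular,
$\lambda\bu\pu\lambda'\bu$ if and only if $\lambda\leq\lambda'$. Throughout,
$0<\alpha<1$, all random vectors have finite means, and $a_+=\max\{a,0\}$.

\begin{Definition}[\cite{tll}]
The directional value at risk $\UV(\bX)$ is the intersection of the line
$\{\E[\bX]+\lambda\bu:\lambda\in\R\}$ with the boundary of
\[L=\{\bx\in\R^n:\PP[\bx\pu\bX]\leq\alpha\}.\]
The lower value at risk is $\LV(\bX)=VaR_{1-\alpha}^{-\bu}(\bX)$.
\end{Definition}

For a real random variable $W$ we use the two quantiles
\[q_\alpha(W)=\inf\{s:\PP[W\geq s]\leq\alpha\},\qquad
q^*_\alpha(W)=-q_{1-\alpha}(-W)=\sup\{s:\PP[W>s]\geq\alpha\}.\]
The first is the classical $VaR_{1-\alpha}(W)$. Both are monotone in $W$ and
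commute with increasing affine maps. Moreover $q_\alpha\leq q_\alpha^*$, with
equality unless the distribution function is flat at height $1-\alpha$.

\begin{Definition}\label{def:rv}
A random vector $\bZ$ in $\R^d$ is regularly varying with index $\beta>0$ if
there are a positive function $\phi$, regularly varying at infinity with
exponent $1/\beta$, and a non-zero Borel measure $\mu$ on
$\R^d\setminus\{\mathbf 0\}$ with the following properties. The measure is
finite on sets bounded away from the origin, $\mu(cB)=c^{-\beta}\mu(B)$ for
$c>0$, and
\[t\,\PP[\bZ/\phi(t)\in B]\longrightarrow\mu(B)\qquad(t\to\infty)\]
for every Borel set $B$ bounded away from the origin with $\mu(\partial B)=0$.
\end{Definition}

This is the usual definition \cite{jessen,resnick}. For non-negative vectors it
agrees with the one in \cite{tll}, which is written on the non-negative orthant.
Note that $\phi(t)\to\infty$.

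We call $f:\R^d\to\R$ \emph{homogeneous} if it is continuous and
$f(c\mathbf z)=cf(\mathbf z)$ for all $c>0$. For such an $f$ and $s>0$, the set
$\{f>s\}=s\{f>1\}$ is bounded away from the origin, so
\begin{equation}\label{N}
\mu\{f>s\}=(N(f)/s)^{\beta},\qquad\text{where }
N(f):=\mu\{f>1\}^{1/\beta}<\infty.
\end{equation}

\begin{Definition}\label{def:nondeg}
A pair $(f,g)$ of homogeneous functions is non-degenerate if no non-trivial
linear combination of $f_+$ and $g_+$ vanishes $\mu$-almost everywhere.
\end{Definition}

\section{Directional Multivariate \textit{VaR} in the tail region}

Consider the homogeneous functions
\[\ell(\bx)=\sqrt n\,\min_i\,[R_{\bu}\bx]_i,\qquad
h(\bx)=\sqrt n\,\max_i\,[R_{\bu}\bx]_i=-\ell(-\bx).\]
They satisfy $\ell(\bx+\lambda\bu)=\ell(\bx)+\lambda$, and $\lambda\bu\pu\bx$
holds if and only if $\lambda\leq\ell(\bx)$. These functions reduce both risk
measures to univariate quantiles.

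\begin{Lemma}[Scalar Representation]\label{lem:scalar}
If $\E[\bX]=\bmean$, then
\[\UV(\bX)=\bmean+q_\alpha\big(\ell(\bX-\bmean)\big)\bu,\qquad
\LV(\bX)=\bmean+q^*_\alpha\big(h(\bX-\bmean)\big)\bu.\]
\end{Lemma}

\subsection{A counterexample}

In the direction $\be$, the measure ignores a large loss unless it reaches all
components. If two portfolios suffer losses in complementary components, each
one looks safe although their sum does not.

To make this precise, let $n\geq2$, $\beta>1$ and $0<\varepsilon<1/2$. Take
independent $T,\mathbf D,\mathbf U,\mathbf V$, where
$\PP[T>t]=(1+t)^{-\beta}$ for $t\geq0$, the vector $\mathbf D$ is uniform on
$\{0,1\}^n\setminus\{\mathbf 0,\one\}$, and $\mathbf U,\mathbf V$ are uniform on
$[0,1]^n$. Set
\begin{equation}\label{example}
\bX=T(\mathbf D+\varepsilon\mathbf U),\qquad
\bY=T(\one-\mathbf D+\varepsilon\mathbf V).
\end{equation}

\begin{Proposition}[Failure of Tail Subadditivity]\label{prop:counter}
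The vectors (\ref{example}) have the following properties.
\begin{enumerate}[(i)]
\item They are non-negative and identically distributed, with
$\bmean/\|\bmean\|=\be$. Both $(\bX,\bY)$ and $\bX+\bY$ have densities, and all
their univariate marginal densities are positive on $(0,\infty)$.
\item $(\bX,\bY)$ is regularly varying with index $\beta$. Its tail measure is
absolutely continuous, and $\mu((1,\infty)^{2n})>0$.
\item For every $\alpha\in(0,1)$, componentwise,
\[VaR_\alpha^{\be}(\bX)+VaR_\alpha^{\be}(\bY)\leq
2\varepsilon\,VaR_\alpha^{\be}(\bX+\bY)<VaR_\alpha^{\be}(\bX+\bY).\]
\end{enumerate}
\end{Proposition}

Part (i) gives the regularity conditions of \cite{tll}. That paper does not
define ``non-degenerate tails'', but part (ii) covers the natural readings: all
$2n$ components can be extreme together, and $\mu$ gives no mass to any proper
subspace. By part (iii), no choice of tail region rescues (\ref{claim}).

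The error in the published argument can be located. In the Appendix of
\cite{tll}, the mass of an orthant $\{x_i>1/n\text{ for all }i\}$ is written as
the integral of $(\sum_i\theta_i)^\beta$ against the spectral measure, where
$\theta$ is the angular part of $\bx$. That integral is the mass of the
half-space $\{\sum_i x_i>1\}$. The integrand for the orthant is
$(n\min_i\theta_i)^\beta$, and with it Minkowski's inequality no longer gives
the conclusion.

\subsection{The corrected statement}

We need two facts about a regularly varying vector $\bZ$ with index $\beta$.

\begin{Lemma}\label{lem:limit}
If $f$ is homogeneous, then $q_\alpha(f(\bZ))/\phi(1/\alpha)$ and
$q_\alpha^*(f(\bZ))/\phi(1/\alpha)$ both tend to $N(f)$ as $\alpha\to0$.
\end{Lemma}

\begin{Lemma}\label{lem:triangle}
Let $\beta>1$, and let $f,g,k$ be homogeneous with $k\leq f_++g_+$ $\mu$-almost
everywhere. Then $N(k)\leq N(f)+N(g)$. The inequality is strict if $(f,g)$ is
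non-degenerate.
\end{Lemma}

Now take $\bZ=(\bX,\bY)$. Let $\ell_X$, $\ell_Y$ and $\ell_S$ be the functions
that send $(\bx,\by)$ to $\ell(\bx)$, $\ell(\by)$ and $\ell(\bx+\by)$, and
define $h_X,h_Y,h_S$ in the same way.

\begin{Theorem}[Tail Region Subadditivity]\label{thm:main}
Let $(\bX,\bY)$ be regularly varying with index $\beta>1$, and let $\bu$ be any
direction. There are real numbers $r_\alpha=o(\phi(1/\alpha))$, as $\alpha\to0$,
such that:
\begin{enumerate}[(i)]
\item $\UV(\bX+\bY)\pu\UV(\bX)+\LV(\bY)+r_\alpha\bu$;
\item $\LV(\bX+\bY)\pu\LV(\bX)+\LV(\bY)+r_\alpha\bu$;
\item $\UV(\bX+\bY)\pu\UV(\bX)+\UV(\bY)+r_\alpha\bu$, provided that
$\ell_S\leq(\ell_X)_++(\ell_Y)_+$ $\mu$-almost everywhere.
\end{enumerate}
The term $r_\alpha\bu$ can be omitted for all sufficiently small $\alpha$ in
(i), (ii) or (iii) if the pair $(\ell_X,h_Y)$, $(h_X,h_Y)$ or $(\ell_X,\ell_Y)$,
respectively, is non-degenerate.
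\end{Theorem}

The proof also gives, with no condition on $\mu$, the expansion
\begin{equation}\label{gap}
\begin{split}
&\UV(\bX)+\UV(\bY)-\UV(\bX+\bY)\\
&\qquad=\big(N(\ell_X)+N(\ell_Y)-N(\ell_S)+o(1)\big)\,\phi(1/\alpha)\,\bu.
\end{split}
\end{equation}
Thus (\ref{claim}) holds for all small $\alpha$ if
$N(\ell_S)<N(\ell_X)+N(\ell_Y)$, and it fails for all small $\alpha$ under the
opposite strict inequality. Here are two cases in which it holds.

\begin{Corollary}\label{cor:cases}
Let $(\bX,\bY)$ be regularly varying with index $\beta>1$. Then (\ref{claim})
holds for all sufficiently small $\alpha$ in each of the following cases:
\begin{enumerate}[(i)]
\item $n=1$, $\bu=1$, the losses are non-negative, and $\mu$ is not concentrated
on a line through the origin;
\item $n$ and $\bu$ are arbitrary, $\bX$ and $\bY$ are independent, and
$N(\ell_X),N(\ell_Y)>0$.
\end{enumerate}
\end{Corollary}

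The first case is the scalar result of \cite{danielsson}, for non-negative
losses. The second reflects the familiar principle of a single large jump
\cite{jessen}.

Without non-degeneracy the error term may be needed, even for $n=1$. Take $T$ as
above, $K=\lfloor T\rfloor$, $X=K+U$ and $Y=K+V$, where $U,V$ are uniform on
$[0,1]$ and $T,U,V$ are independent. The pair $(X,Y)$ is a bounded perturbation
of $(T,T)$, so it is regularly varying. Since $\PP[U+V\leq\frac12]=\frac18$, at
the levels $\alpha_j=\PP[K>j]+\frac78\PP[K=j]\to0$ we have
\[q_{\alpha_j}(X+Y)=2j+\tfrac12>2j+\tfrac14=q_{\alpha_j}(X)+q_{\alpha_j}(Y).\]

\section{Comparison of the directional \textit{VaR} and the lower \textit{VaR}}

Despite its name, the lower \textit{VaR} is the larger of the two measures. The
marginal quantiles lie between them, as the next result shows. It is
Proposition 4.2 and Corollary 4.3 of \cite{tll}, for $0<\alpha<1$, without their
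quasi-concavity assumptions.

\begin{Proposition}\label{prop:marginal}
For every $\bX$ with finite mean and every $i=1,\dots,n$,
\[[R_{\bu}\UV(\bX)]_i\leq q_\alpha([R_{\bu}\bX]_i)\leq[R_{\bu}\LV(\bX)]_i.\]
\end{Proposition}

When $n=1$ we have $\ell=h$, so for regularly varying losses the two measures
agree to first order. In higher dimensions, the larger charge for $\bY$ in
Theorem \ref{thm:main}(i) cannot be reduced.

\begin{Proposition}[Optimality]\label{prop:optimal}
Let $\bY$ be regularly varying with index $\beta>1$, scaling function $\phi$ and
tail measure $\nu$, and let $\bu$ be any direction. Call $\bX$ admissible if
$\E[\bX]=\E[\bY]$ and $(\bX,\bY)$ is regularly varying with the same $\phi$.
\begin{enumerate}[(i)]
\item Some admissible $\bX$ satisfies
\[\UV(\bX+\bY)=\UV(\bX)+\LV(\bY)+o(\phi(1/\alpha))\,\bu.\]
\item Inequality (\ref{claim}) holds up to $o(\phi(1/\alpha))\bu$ for every
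admissible $\bX$ if and only if $\nu\{\ell>1\}=\nu\{h>1\}$.
\end{enumerate}
\end{Proposition}

The condition in (ii) is very restrictive for $n\geq2$. It says that, to first
order, one component of $R_{\bu}\bY$ exceeds a high threshold only when all of
them do.

\section{Conclusions}

The directional \textit{VaR} and the lower \textit{VaR} are quantiles of a
minimum and of a maximum. For jointly regularly varying losses with index
greater than one, this determines their behavior under aggregation. The lower
\textit{VaR} is always subadditive to first order. The directional \textit{VaR}
need not be when $n\geq2$, even in the direction of a common mean, and the lower
\textit{VaR} of the added position is the sharp first-order bound for its
increase. When the constant in (\ref{gap}) vanishes, our expansion does not
decide the exact inequality (\ref{claim}); finer information on the tails is
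then needed.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scalar}}]
Put $\bx_\lambda=\bmean+\lambda\bu$ and $q=q_\alpha(\ell(\bX-\bmean))$. Since
$\PP[\bx_\lambda\pu\bX]=\PP[\ell(\bX-\bmean)\geq\lambda]$, the point
$\bx_\lambda$ is in $L$ for $\lambda>q$ and outside $L$ for $\lambda<q$. Hence
$\bx_q\in\partial L$. If $0<\delta<|\lambda-q|$, the box
$\{\bx:\bx_{\lambda-\delta}\pu\bx\pu\bx_{\lambda+\delta}\}$ is a neighborhood of
$\bx_\lambda$. As $L$ is an upper set for $\pu$, this box is contained in $L$ or
disjoint from it. So no other point of the line is in $\partial L$. For the
second formula, replace $(\bu,\alpha)$ by $(-\bu,1-\alpha)$, which replaces
$\ell$ by $-h$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:counter}}]
(i) The vectors $\mathbf D$ and $\one-\mathbf D$ have the same law. Hence so do
$\bX$ and $\bY$, and $\bmean=\frac{1+\varepsilon}{2}\E[T]\,\one$. Given $T$ and
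$\mathbf D$, both $(\bX,\bY)$ and $\bX+\bY$ have densities, so they have
densities unconditionally. Each of their components is $T$ times an independent,
almost surely positive variable, and so has a positive density on $(0,\infty)$.

(ii) Write $(\bX,\bY)=T\Theta$. The vector $\Theta$ is bounded, is independent
of $T$ and has a density. With $\phi(t)=t^{1/\beta}$, the measure
$t\,\PP[T/\phi(t)\in dr]$ has density $\beta(r+t^{-1/\beta})^{-\beta-1}$, which
increases to $\beta r^{-\beta-1}$. By monotone convergence, for every Borel set
$B$,
\[t\,\PP[T\Theta/\phi(t)\in B]\longrightarrow
\mu(B):=\int_0^\infty\PP[r\Theta\in B]\,\beta r^{-\beta-1}\,dr.\]
This measure satisfies Definition \ref{def:rv} and vanishes on Lebesgue null
sets. Also $\mu((1,\infty)^{2n})=\E[(\min_j\Theta_j)^\beta]>0$.

(iii) All the means are multiples of $\be$, so Lemma \ref{lem:scalar} gives
$VaR_\alpha^{\be}(\bZ)=q_\alpha(\min_iZ_i)\one$ for $\bZ=\bX,\bY,\bX+\bY$.
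Since $\mathbf D$ has at least one zero and at least one unit entry,
\[\min_iX_i\leq\varepsilon T,\qquad\min_iY_i\leq\varepsilon T,\qquad
\min_i(X_i+Y_i)\geq T.\]
Take quantiles, and use $q_\alpha(T)=\alpha^{-1/\beta}-1>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:limit}}]
The right side of (\ref{N}) is continuous in $s>0$, so $\mu\{f=s\}=0$. The
boundary of $\{f>s\}$ lies in $\{f=s\}$, and therefore
\[\alpha^{-1}\,\PP[f(\bZ)>s\,\phi(1/\alpha)]\longrightarrow(N(f)/s)^\beta.\]
If $s>N(f)$ the limit is below $1$, so $q^*_\alpha\leq s\phi(1/\alpha)$ for small
$\alpha$. If $0<s<N(f)$ it is above $1$, so $q_\alpha\geq s\phi(1/\alpha)$ for
small $\alpha$. When $N(f)=0$, the lower bound follows instead from
$q_\alpha\geq q_{1/2}$ for $\alpha\leq1/2$ and $\phi\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:triangle}}]
By (\ref{N}) and $\beta>1$, for $s>0$,
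\[\int(f-s)_+\,d\mu=\int_s^\infty\mu\{f>r\}\,dr
=\frac{s}{\beta-1}\Big(\frac{N(f)}{s}\Big)^{\beta},\]
and likewise for $g$ and $k$. Take positive $s\geq N(f)$ and $t\geq N(g)$. Almost
everywhere,
\begin{equation}\label{stoploss}
(k-s-t)_+\leq(f-s)_++(g-t)_+.
\end{equation}
Integrating gives $(s+t)\big(N(k)/(s+t)\big)^\beta\leq s+t$, that is,
$N(k)\leq s+t$. Let $s\downarrow N(f)$ and $t\downarrow N(g)$.

If $(f,g)$ is non-degenerate, then $N(f),N(g)>0$ by (\ref{N}), so we may take
$s=N(f)$ and $t=N(g)$. Suppose that $N(k)=s+t$. The two sides of
(\ref{stoploss}) then have the same finite integral, so they agree almost
everywhere. But (\ref{stoploss}) is strict almost everywhere on
$A=\{f/s>1>g_+/t\}$, so $\mu(A)=0$. The sets $rA$, for rational $r>0$, are then
null, and they cover $\{f_+/s>g_+/t\}$. By symmetry $f_+/s=g_+/t$ almost
everywhere, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} and of (\ref{gap})}]
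Subtracting $\bmean$ from the argument changes $\ell$ and $h$ by at most
$\sqrt n\|\bmean\|$, which is $o(\phi(1/\alpha))$. Lemmas \ref{lem:scalar} and
\ref{lem:limit} therefore give
\begin{equation}\label{expansion}
\begin{aligned}
\UV(\bX)&=\E[\bX]+\big(N(\ell_X)+o(1)\big)\phi(1/\alpha)\bu,\\
\LV(\bX)&=\E[\bX]+\big(N(h_X)+o(1)\big)\phi(1/\alpha)\bu,
\end{aligned}
\end{equation}
and likewise for $\bY$ and $\bX+\bY$. The means cancel in (i)--(iii). In each
case the right side without $r_\alpha\bu$, minus the left side, equals
\[\big(N(f)+N(g)-N(k)+o(1)\big)\phi(1/\alpha)\bu,\]
where $(k,f,g)$ is $(\ell_S,\ell_X,h_Y)$, $(h_S,h_X,h_Y)$ or
$(\ell_S,\ell_X,\ell_Y)$, respectively. The last case is (\ref{gap}).

Now $\min_i(a_i+b_i)\leq\min_ia_i+\max_ib_i$ and
$\max_i(a_i+b_i)\leq\max_ia_i+\max_ib_i$. So $k\leq f_++g_+$ in cases (i) and
(ii), and in case (iii) this holds almost everywhere by assumption. By Lemma
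\ref{lem:triangle}, $N(f)+N(g)-N(k)$ is non-negative, and it is positive when
$(f,g)$ is non-degenerate.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cases}}]
We check the two conditions needed for Theorem \ref{thm:main}(iii) without error
term.

(i) Here $\ell_X=x$, $\ell_Y=y$ and $\ell_S=x+y$. The measure $\mu$ is carried by
$[0,\infty)^2$, so the pair $(\ell_X,\ell_Y)$ is degenerate only if $\mu$ is
concentrated on a line through the origin.

(ii) For $f(\bx,\by)=\min\{\|\bx\|,\|\by\|\}$, independence gives
\[t\,\PP[f(\bX,\bY)>\phi(t)]
=t\,\PP[\|\bX\|>\phi(t)]\,\PP[\|\bY\|>\phi(t)]=O(1/t).\]
Hence $N(f)=0$, and $\mu$ is carried by
$\{\bx=\mathbf0\}\cup\{\by=\mathbf0\}$. On this set $\ell_S=\ell_X+\ell_Y$ and
$\ell_X\ell_Y=0$. The functions $(\ell_X)_+$ and $(\ell_Y)_+$ are thus positive
on disjoint sets of positive measure, so the pair is non-degenerate.
\end{proof}

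\begin{proof}[\textbf{Proof of Proposition \ref{prop:marginal}}]
Apply Lemma \ref{lem:scalar} after taking quantiles in
\[\ell(\bX-\bmean)\leq\sqrt n\,[R_{\bu}(\bX-\bmean)]_i\leq h(\bX-\bmean).
\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:optimal}}]
(i) Let $\bX=2h(\bY)\bu-\bY+\mathbf b$, with the constant $\mathbf b$ chosen so
that the means agree. The map $G(\by)=(2h(\by)\bu-\by,\,\by)$ is continuous,
positively homogeneous, and non-zero away from the origin. If $B$ is bounded away
from the origin, then so is $G^{-1}(B)$, and
$\partial G^{-1}(B)\subset G^{-1}(\partial B)$. Hence $G(\bY)$ is regularly
varying with tail measure $\mu=\nu\circ G^{-1}$. Since
$\mathbf b/\phi(t)\to\mathbf0$, the shift does not affect this limit, and $\bX$
is admissible.

On the range of $G$ we have $\ell_X=2h(\by)+\ell(-\by)=h_Y$ and $\ell_S=2h_Y$.
Therefore $N(\ell_S)=N(\ell_X)+N(h_Y)$, and (\ref{expansion}) gives the
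equality.

(ii) For any admissible $\bX$, we have $N(\ell_Y)^\beta=\nu\{\ell>1\}$, because
both are the limit of $t\,\PP[\ell(\bY)>\phi(t)]$. Likewise
$N(h_Y)^\beta=\nu\{h>1\}$. If these numbers are equal, (\ref{expansion}) and
Theorem \ref{thm:main}(i) give (\ref{claim}) up to $o(\phi(1/\alpha))\bu$.
Otherwise $N(\ell_Y)<N(h_Y)$, and for the vector $\bX$ of part (i) the constant
in (\ref{gap}) is $N(\ell_Y)-N(h_Y)<0$.
\end{proof}

\end{document}
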